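# Shock Waves of Two-lane Traffic with Fast Lane-changing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether two-lane freeway traffic behaves like one-lane traffic when drivers change lanes quickly. Each lane obeys the Aw-Rascle-Zhang (ARZ) model with pressure $\rho^\gamma$, and the lanes exchange vehicles and momentum at constant rates, as in the work of Yu and Krstic. On a ring road, for data in lane equilibrium, two-lane solutions converge to a one-lane ARZ solution as long as the latter is smooth. At shocks the one-lane description fails whenever drivers prefer one lane. Without velocity relaxation, we construct a two-lane shock profile for every Mach number $M>1$, and for $\gamma\le1$ we prove that it is the only piecewise smooth one. The driver marker, which is constant across ARZ shocks, jumps across weak and strong profiles by an amount independent of the lane-changing time. To leading order, weak shocks raise it by the fraction $(M-1)^2/3$ of the speed drop. Strong shocks lower it by an explicit fraction, which amounts to a capacity drop. These weak and strong waves persist locally when relaxation is restored, and no smooth conservation form of the one-lane model reproduces their jumps.

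## 1 Introduction

Freeways have several lanes, but their congestion is usually studied with a one-lane model for the total density and the mean velocity. A standard choice is the ARZ model [2], [20]. In it, each driver carries a marker, the sum of velocity and traffic pressure, which is unchanged when the driver crosses a shock. This rule fixes the speed and density of a queue, and ARZ shocks are themselves a target of boundary control [5].

Yu and Krstic [19] instead keep the lanes separate. They design speed limits for two ARZ systems coupled by lane-changing, a model that goes back to [9], [12]. One expects fast lane-changing to lock the lanes together and restore the one-lane model. We examine whether it does.

For first-order multi-lane models, such as that of [10], each lane carries only a density. The fast lane-changing limit of a class of such systems is proved in [1] to be a scalar conservation law. A fast switching regime is derived formally from a kinetic model in [4]. Second-order multi-lane models are derived and simulated in [16], where capacity drops are observed. The link between lane-changing and capacity drop is a familiar idea in traffic engineering [13].

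General relaxation theory gives smooth limits under structural conditions [17], and small shock profiles when the limit system is conservative [15], [18]. Here the equilibria form a two-dimensional family, but only the number of vehicles is conserved. Reduced two-phase flow models have a similar difficulty [11]. We follow the established practice of reading jump relations from travelling waves [3], which may contain subshocks [7].

The contribution of this paper is a rigorous comparison of the two descriptions. For smooth periodic traffic that starts in lane equilibrium, the one-lane model is correct up to an error proportional to the lane-changing time. For unequal lane preferences we construct shock profiles at all Mach numbers $M>1$, with uniqueness for $\gamma\le1$. This range includes both exponents used in [19]. We compute the jump of the marker in three regimes and deduce that limits of two-lane solutions need not be weak solutions of the one-lane model. To our knowledge, these are the first such results for a second-order multi-lane model.

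Section 2 states the two models. Section 3 treats smooth traffic, and Section 4 constructs the shock profiles. Section 5 computes their jump relation in three traffic scenarios. Section 6 draws the consequences for the one-lane model.

## 2 Problem Statement

This section isolates the lane-changing time as a small parameter and derives the candidate limit. Throughout, $B$ and $\kappa$ denote positive constants that may change from line to line.

### 2.1 Two-lane traffic ARZ model

Vehicles leave lane $i$ at the constant rate $1/T_i$. We assume that drivers prefer one lane and label it lane 1, so that $T_1>T_2$. Define

$$\frac1\varepsilon=\frac1{T_1}+\frac1{T_2},\qquad \pi_i=\frac{T_i}{T_1+T_2}.$$

Fast lane-changing means $\varepsilon\to0$ with $\pi_1>\pi_2$ fixed. Choose the unit of density so that the pressure is $p_i=\rho_i^\gamma$, with $\gamma>0$. Put

$$c_i=\gamma p_i,\qquad k_i=\pi_i\rho_j/\rho_i,\qquad V(\rho)=v_m-\rho^\gamma,$$

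where $j$ is the lane other than $i$. The model of [19] is

$$\partial_t\rho_i+\partial_x(\rho_iv_i)=\frac{\pi_i\rho_j-\pi_j\rho_i}{\varepsilon},\tag{1}$$

$$\partial_tv_i+(v_i-c_i)\partial_xv_i=\frac{k_i(v_j-v_i)}{\varepsilon}+\frac{V(\rho_i)-v_i}{T_i^e}.\tag{2}$$

The momentum equation printed in [19] lacks a factor $\rho_i$ in its pressure term. Equation (2) is the one linearized there. We call its last term the relaxation term.

Discontinuous solutions are understood in the usual ARZ variables $\rho_i$ and $\rho_iw_i$, where $w_i=v_i+p_i$. Lane-changing preserves $\rho_1v_1+\rho_2v_2$, so

$$\sum_i\big[\partial_t(\rho_iw_i)+\partial_x(\rho_iv_iw_i)\big]=\frac{\gamma+1}{\varepsilon}(p_1-p_2)(\pi_1\rho_2-\pi_2\rho_1)+\sum_i\rho_i\frac{V(\rho_i)-v_i}{T_i^e}.\tag{3}$$

### 2.2 Averaged one-lane model

The lane-changing terms vanish when $\rho_i=\pi_i\rho$ and $v_1=v_2=v$. Summing (1), and averaging (2) with weights $\rho_i$, formally gives

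$$\partial_t\rho+\partial_x(\rho v)=0,\qquad \partial_tv+(v-C(\rho))\partial_xv=F(\rho,v),\tag{4}$$

where

$$K=\pi_1^{\gamma+1}+\pi_2^{\gamma+1},\qquad C(\rho)=\gamma K\rho^\gamma,\qquad F=\sum_i\pi_i\frac{V(\pi_i\rho)-v}{T_i^e}.$$

This is the one-lane ARZ model with marker $W=v+K\rho^\gamma$. Its weak solutions satisfy

$$\partial_t(\rho W)+\partial_x(\rho vW)=\rho F,\tag{5}$$

so $W$ is continuous across a shock. The question is whether the first term on the right of (3) disappears in the limit.

## 3 Convergence of Smooth Traffic

In this section all functions are smooth and periodic in $x$, and $\|\cdot\|$ is the supremum norm in $x$. Write

$$D_i=\partial_t+v_i\partial_x,\qquad \bar a=\pi_1a_1+\pi_2a_2,\qquad (Qa)_i=\bar a-a_i=\pi_j(a_j-a_i).$$

We need an estimate, uniform in $\varepsilon$, for the linear system

$$D_ia_i+\partial_xb_i=\frac{(Qa)_i}\varepsilon+f_i,\qquad D_ib_i-c_i\partial_xb_i=\frac{(Qb)_i}\varepsilon+g_i.\tag{6}$$

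In Riemann coordinates the two wave families are coupled at order $1/\varepsilon$. We remove this coupling by a nonlocal transformation.

**Lemma 1.** *Let $v_i$ and $c_i>0$ be given on $0\le t\le T$. Suppose that $v_i$, $c_i$, $1/c_i$, their first derivatives, and $(v_2-v_1)/\varepsilon$ are bounded by $B_0$. Then solutions of (6) satisfy*

$$\|(a,b)(t)\|\le B\Big(\|(a,b)(0)\|+\int_0^t\|(f,g)\|\,dt'\Big),$$

*where $B$ depends only on $B_0$, $T$ and $\pi_1$.*

**Proof.** Let $\mathcal O$ denote any term bounded by $B\|(b,f,g)(t)\|$. Put $y_i=a_i+b_i/c_i$, $\beta=1/c_2-1/c_1$ and $q=(-\pi_2,\pi_1)$. Then

$$\varepsilon D_iy_i=(Qy)_i+\beta\big[q_i\bar b-\pi_1\pi_2(b_2-b_1)\big]+\varepsilon\mathcal O.$$

Define

$$L_1=\frac{\pi_2}{c_1}+\frac{\pi_1}{c_2}-\varepsilon\partial_x,\qquad L_2=\frac{\pi_1}{c_1}+\frac{\pi_2}{c_2}+\varepsilon\partial_x,$$

and let $\varphi,\psi$ be the periodic solutions of

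$$L_1\varphi=\frac{b_1}{c_1}-\frac{b_2}{c_2},\qquad L_2\psi=\frac{\pi_1b_1}{c_1}+\frac{\pi_2b_2}{c_2}.$$

By the maximum principle, $L_k^{-1}$ is bounded uniformly in $\varepsilon$. Hence so are $\varepsilon\partial_xL_k^{-1}$ and $L_k^{-1}\varepsilon\partial_x$.

The bound on $v_2-v_1$ gives $(D_i-D_k)(b_k/c_k)=\varepsilon\partial_x\mathcal O+\mathcal O$. So for both values of $i$,

$$D_iL_1\varphi=\frac{L_1(b_2-b_1)}\varepsilon+\varepsilon\partial_x\mathcal O+\mathcal O,\qquad D_iL_2\psi=\frac{L_2(\bar b-\psi)}\varepsilon+\varepsilon\partial_x\mathcal O+\mathcal O.$$

The commutators $[D_i,L_k]$ are combinations of $1$ and $\varepsilon\partial_x$ with bounded coefficients. Therefore

$$D_i\varphi=\frac{b_2-b_1}\varepsilon+\mathcal O,\qquad D_i\psi=\frac{\bar b-\psi}\varepsilon+\mathcal O.$$

Since $Qq=-q$, the variables $\hat y_i=y_i+\beta(\pi_1\pi_2\varphi-q_i\psi)$ satisfy $D_i\hat y_i=(Q\hat y)_i/\varepsilon+\mathcal O$. Transport equations coupled through $Q/\varepsilon$ obey the maximum principle. Applying it first to $b$ and then to $\hat y$ proves the estimate. ∎

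**Theorem 2.** *Let $(\rho,v)$ be a smooth periodic solution of (4) on $0\le t\le T$, with $\rho>0$. For small $\varepsilon$, the solution of (1), (2) with initial data $\rho_i=\pi_i\rho(\cdot,0)$, $v_i=v(\cdot,0)$ is smooth on $[0,T]$ and satisfies*

$$\|\rho_i-\pi_i\rho\|+\|v_i-v\|\le B\varepsilon.$$

**Proof.** Put $n_i=\ln(\rho_i/\pi_i)$. The system is diagonal in $(w_i,v_i)$, so its smooth solution continues while $(n_i,v_i)$ is bounded in $C^1$ [14]. We work on the largest subinterval $[0,T']$ on which each $(n_i,v_i)$ is within distance 1 of $(\ln\rho,v)$ in $C^1_x$.

Let $\nu=n_2-n_1$, $d=v_2-v_1$ and $h(\nu)=\pi_1(1-e^{-\nu})+\pi_2(e^\nu-1)$. Then $h'\ge\pi_2$ and

$$\partial_t\nu=-h(\nu)/\varepsilon+O(1),\qquad \partial_td=-h'(\nu)d/\varepsilon+O(1).$$

The $O(1)$ terms are smooth functions of the state and its first $x$-derivative. Thus $|\nu|+|d|\le B\varepsilon$. The time derivatives of the state are then bounded, so Lemma 1 applies.

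Let $N(t)$ be the supremum of the second $x$-derivatives of the state up to time $t$. Differentiating the last two equations in $x$ gives

$$|\partial_x\nu|+|\partial_xd|\le B\varepsilon(1+N(t)).$$

The variables $(n_i,v_i)$ solve (6). The forcing consists of the relaxation terms and terms $\mathcal R(\nu,d)/\varepsilon$, where $\mathcal R$ vanishes to second order at the origin. Differentiate twice in $x$. Since first derivatives are bounded, the estimates above show that $\partial_x^2(n_i,v_i)$ solves (6) with forcing at most $B(1+N)$. Lemma 1 and Gronwall's inequality give $N\le B$.

Now $\nu,d,\partial_x\nu,\partial_xd$ are all $O(\varepsilon)$. Averaging with weights $\pi_i$ removes $Q$, so $(e^{\bar n},\bar v)$ solves (4) with residual $O(\varepsilon)$. In the variables $(W,v)$ that system is diagonal, and integration along characteristics gives an $O(\varepsilon)$ error. By interpolation, the $C^1_x$ error is $O(\sqrt\varepsilon)$. Hence $T'=T$ for small $\varepsilon$. ∎

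## 4 Shock Profiles

We now look for waves depending on $\xi=(x-st)/\varepsilon$. On this scale the relaxation terms are $O(\varepsilon)$. We omit them in Sections 4 and 5 and restore them in Section 6.

### 4.1 Travelling wave equations

Let $u_i=v_i-s>0$ and $m_i=\rho_iu_i$. The total flux $m=m_1+m_2$ is constant. The speed $s$ is arbitrary, and the scaling $(\rho_i,u_i,\xi)\mapsto(a\rho_i,a^\gamma u_i,a^\gamma\xi)$ lets us take $m=1$. Define

$$d=u_2-u_1,\qquad z=m_2-\pi_2=\pi_1-m_1,\qquad e_1=c_1-u_1,\qquad e_2=u_2-c_2.$$

Equations (1), (2) become

$$z'=\pi_2\rho_1-\pi_1\rho_2=\frac{\pi_1\pi_2}{u_1u_2}\,d-\Big(\frac{\pi_2}{u_1}+\frac{\pi_1}{u_2}\Big)z,\tag{7}$$

$$e_iu_i'=-k_id.\tag{8}$$

Where $e_1e_2\ne0$, we have $d'=\Lambda d$ with $\Lambda=k_1/e_1-k_2/e_2$. Lane $i$ is called *supersonic*, *sonic* or *subsonic* according as $u_i>c_i$, $u_i=c_i$ or $u_i<c_i$.

Jumps are described by the function

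$$S(a,b)=\frac{a-b}{b^{-\gamma}-a^{-\gamma}},\qquad S(a,a)=\frac{a^{\gamma+1}}\gamma.$$

Its reciprocal is the mean of $\gamma u^{-\gamma-1}$ between $a$ and $b$. So $S$ is smooth and symmetric, with positive partial derivatives. It tends to zero as $b\to0$, and

$$u_i-c_i=\gamma u_i^{-\gamma}\big(S(u_i,u_i)-m_i^\gamma\big).\tag{9}$$

An admissible ARZ shock in lane $i$ preserves $m_i$ and $w_i$ and lowers the velocity. Equivalently,

$$m_i^\gamma=S\big(u_i(\xi-),u_i(\xi+)\big),\qquad u_i(\xi-)>u_i(\xi+).\tag{10}$$

By (9), such a *subshock* takes the lane from supersonic to subsonic.

The equilibria form the line $E(u)=\{u_1=u_2=u,\ z=0\}$. On it $k_1=\pi_2$, $k_2=\pi_1$ and

$$k_1e_2-k_2e_1=u-C(1/u).\tag{11}$$

A *profile* is a function $(u_1,u_2,z)$ on $\mathbb R$ with the following properties:

- The $u_i$ and $m_i$ stay in a compact subset of $(0,\infty)$.
- Outside a finite set it is $C^1$, has bounded derivative, and solves (7), (8).
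- The function $z$ is continuous, and every jump satisfies (10).
- It tends to distinct equilibria $E(u_\pm)$ as $\xi\to\pm\infty$.

Its *Mach number* is

$$M=\frac{u_-}{C(1/u_-)}=\Big(\frac{u_-}{u_*}\Big)^{\gamma+1},\qquad u_*^{\gamma+1}=\gamma K.$$

The upstream Lax condition for (4) is $M>1$, which we assume from now on. Since $c_2<C<c_1$ at equilibrium, lane 2 is supersonic upstream.

### 4.2 Construction of the profile

Define

$$G=m_2^\gamma-S(u_1,u_2),\qquad \Omega=\{d>0,\ e_1>0,\ G<0\}.$$

By (9), $e_2>0$ in $\Omega$. When $d>0$, the condition $G=0$ says that a subshock in lane 2 would land on the velocity of lane 1. We start an orbit in $\Omega$ in one of two ways.

*Case A: lane 1 is supersonic upstream.* Keep the state $E(u_-)$ for $\xi<0$. At $\xi=0$, let lane 1 jump to the velocity $\hat u<u_-$ given by $S(\hat u,u_-)=\pi_1^\gamma$. The new state has $G=\pi_2^\gamma-\pi_1^\gamma<0$ and lies in $\Omega$.

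*Case B: lane 1 is subsonic or sonic upstream.* Introduce $\zeta$ by $d\xi=e_1\,d\zeta$. The system

$$\dot u_1=-k_1d,\qquad \dot d=(k_1-k_2e_1/e_2)\,d,\qquad \dot z=e_1(\pi_2\rho_1-\pi_1\rho_2)$$

is smooth near $E(u_-)$. By (11), its eigenvalues there are $0$, $-e_1/u_-\le0$ and $\lambda=(u_--C)/e_2>0$. It therefore has a one-dimensional unstable manifold, which consists of the orbits tending to $E(u_-)$ exponentially as $\zeta\to-\infty$ [6]. We take the branch with $d>0$.

If $e_1>0$ upstream, this branch starts in $\Omega$ at $\xi=-\infty$. If $e_1=0$ upstream, the eigenvector in the variables $(u_1,d,z)$ is $(-1,1,0)$, so $e_1=(\gamma+1)d+o(d)$. The branch then enters $\Omega$ at a finite $\xi$ with bounded derivative, and we extend it to the left by $E(u_-)$.

In both cases, follow the orbit while it stays in $\Omega$, up to $\xi_*\le\infty$. Both velocities decrease by (8), and $z\ge0$ by (7). Hence

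$$\pi_2^\gamma\le m_2^\gamma<S(u_1,u_2)\le\pi_1^\gamma.\tag{12}$$

In particular $m_i\in[\pi_2,\pi_1]$, and $u_1$ is bounded away from zero.

The derivatives also stay bounded. Since $z'\le Bd$,

$$e_1'=-\Big(1+\frac{\gamma c_1}{u_1}\Big)u_1'-\frac{\gamma c_1}{m_1}z'\ \ge\ d\Big(\frac{k_1}{e_1}-B\Big).$$

So $e_1$ stays away from zero as $\xi\to\xi_*$. Moreover, (9) and $G<0$ give $e_2\ge\kappa d$. By (8), both $u_i'$ are bounded.

Suppose $\xi_*=\infty$. The velocities converge, and $-u_1'\ge\kappa d$ forces $d\to0$. Then $z\to0$ by (7), and we have a profile.

Suppose $\xi_*<\infty$. The state has a limit at $\xi_*$. If $G<0$ there, then $\Lambda$ is bounded near $\xi_*$, so $d>0$ and the limit lies in $\Omega$. This is impossible, so $G(\xi_*-)=0$. For $\xi>\xi_*$ set

$$u_1=u_2=u_+:=u_1(\xi_*-),\qquad z=z(\xi_*)e^{-(\xi-\xi_*)/u_+}.$$

This solves (7), (8). If lane 2 jumps at $\xi_*$, the jump satisfies (10). Again we have a profile.

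We call the result the *standard profile*. For later use, put $R=\pi_2\rho_1/(\pi_1\rho_2)$. Then $k_2=\pi_1R$ and $z'/m_2=\pi_1(R-1)/u_2$. At a zero of $G$ with $d>0$ we have $\partial_2\ln S=e_2/(u_2d)$, and therefore

$$\frac{G'}{m_2^\gamma}=\frac{\pi_1}{u_2}\big[(\gamma+1)R-\gamma\big]-u_1'\,\partial_1\ln S.\tag{13}$$

The contribution $-u_1'\,\partial_1\ln S$ is positive.

### 4.3 Uniqueness of the profile

Another profile might pass $\xi_*$ without jumping and finish later. The next lemma excludes this.

**Lemma 3.** *Let $\gamma\le1$, $\xi_*<\infty$ and $d(\xi_*-)>0$. Continue the orbit smoothly past $\xi_*$ as long as $d,e_1,e_2>0$. On this continuation $G>0$, and $d$ is bounded away from zero.*

**Proof.** Put $\theta=d/e_2$, so that $\theta\ge1$ exactly when $c_2\ge u_1$. From (7), (8),

$$\frac{\rho_2'}{\rho_2}=\frac{\pi_1}{u_2}\big[R(1+\theta)-1\big].$$

We claim that $Y=R(1+\max\{\theta,1\})>1$ on the whole orbit. This holds initially, since $R$ starts at $u_-/\hat u$ in Case A and at 1 in Case B.

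Consider a first point where $Y=1$. There $R\le1/2$, so $m_1'>0$ and $\rho_1'>0$. Also $\rho_2'\le0$, so $R'>0$. If $\theta\ge1$ at that point, then $\rho_2'=0$ and

$$\theta'=\frac{-u_1'+(1-\theta)u_2'}{e_2}>0.$$

Whether or not $\theta\ge1$, the function $Y$ is strictly increasing near the point. This contradiction proves the claim. It follows that $c_2-u_1$ is strictly increasing wherever it is nonnegative.

At any zero of $G$, put $r=u_2/u_1>1$. Then $c_2=\gamma d/(r^\gamma-1)$. Since $\gamma\le1$,

$$r^\gamma-1\le\gamma(r-1),\qquad 1-r^{-\gamma}\ge\gamma(1-1/r).$$

These inequalities say that $1\le\theta\le1/\gamma$. Hence $R>1/(1+\theta)\ge\gamma/(\gamma+1)$, and (13) gives $G'>0$. So $G$ cannot return to zero after $\xi_*$.

Finally, $c_2-u_1$ is nonnegative at $\xi_*$ and increases afterwards. Since $d>c_2-u_1$, the second assertion follows. ∎

**Theorem 4.** *Let $\pi_1>\pi_2$ and $\gamma>0$. For every $M>1$ there is a profile with Mach number $M$. Both its velocities are nonincreasing, $u_1\le u_2$, and each lane has at most one subshock. If $\gamma\le1$, it is the only profile with this Mach number, up to translation.*

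**Proof.** The standard profile has the stated properties. Now let $\gamma\le1$ and take any profile.

*Step 1. Where $d\ne0$, one lane is subsonic and the other is supersonic.* Bounded derivatives and (8) give $|d|\le B|e_i|$, so neither lane is sonic. If both were subsonic, then $\Lambda>0$. Going forward, $|d|$ would increase, no lane could become sonic, and no jump could occur. This contradicts $d(+\infty)=0$. If both were supersonic, the same argument would apply going backward. The statement also holds for one-sided limits.

*Step 2. The profile starts as the standard one.* In Case A, Step 1 gives $d=0$ near $-\infty$. The velocities are then constant, and boundedness in (7) gives $z=0$. So the profile equals $E(u_-)$ until its first jump. If both lanes jumped there, they would reach different subsonic velocities, contrary to Step 1.

Suppose lane 2 jumps alone. Until the next jump, $d,e_1,e_2$ are negative, both velocities decrease, and $z\le0$. Thus

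$$S(u_1,u_2)\le\pi_2^\gamma<\pi_1^\gamma\le m_1^\gamma<S(u_1,u_1).$$

This keeps $d$ away from zero, so lane 1 must jump. By Step 1 it lands on $u_2$. That requires $m_1^\gamma=S(u_1,u_2)$, which is false. Hence the first jump is in lane 1 alone.

In Case B, Step 1 forbids a jump from $E(u_-)$. Near this state lane 2 is supersonic, so the profile cannot leave it while $d\equiv0$. Where $d\neq0$ near this state, we have $e_1>0$ and

$$\lambda/2\le\frac{d}{d\zeta}\ln|d|\le2\lambda.$$

The profile therefore leaves $E(u_-)$ on a single interval where $|d|$ increases from zero, starting at $\zeta=-\infty$. There $|d|\le Be^{\lambda\zeta/2}$. Since $|\dot u_1|\le B|d|$ and $\frac{d}{d\zeta}|z|\le B|d|$, the whole state converges exponentially. So it lies on the unstable manifold.

Suppose it is on the branch $d<0$. Both velocities then increase and $z\le0$, so $e_2\ge\kappa$ and $\Lambda\ge-B$. Thus $d$ cannot vanish at a finite point. A jump in lane 2 would leave both lanes subsonic with $d<0$, so no jump occurs. Hence $u_+>u_-$, and (11) gives $\Lambda>0$ near $+\infty$. This contradicts $d\to0$.

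*Step 3. The profile ends as the standard one.* In $\Omega$ only lane 2 could jump, and Step 1 would then require $G=0$. So the profile is standard up to $\xi_*$, and we may assume $\xi_*<\infty$. If it continued with $d>0$, Lemma 3 would prevent it both from jumping and from reaching $d=0$. Hence $d(\xi_*+)=0$, with $e_1>0$ and $z\ge0$.

While $e_1\ge\kappa$, Step 1 gives $e_2>0$ wherever $d\ne0$. So $|d|'\le B|d|$, and $d$ remains zero. A further jump would violate Step 1. The velocities are thus constant, $z$ decays, and $e_1$ does not decrease. These conditions persist for all $\xi>\xi_*$, which gives the standard profile. ∎

## 5 Jump Relation in Three Traffic Scenarios

The end states of a profile do not depend on $\varepsilon$. We measure their departure from the ARZ shock condition by the loss of marker per unit drop in speed,

$$\Gamma=\frac{W_--W_+}{v_--v_+}=1-\frac K{S(u_-,u_+)}.\tag{14}$$

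The one-lane model predicts $\Gamma=0$.

We call a standard profile *regular* if $\inf|e_i|>0$ for both lanes, $u_+<u_*$, and $G'(\xi_*-)>0$ whenever $\xi_*<\infty$. This property is used in Section 6.

### 5.1 Scenario 1: weak shock

Let $u_-=u_*+\alpha$ with $\alpha\downarrow0$, and write $y=u_1-u_*$. At $E(u_*)$ we have $e_1=\pi_2\Delta$ and $e_2=\pi_1\Delta$, where $\Delta=c_1-c_2>0$. The eigenvalues of (7), (8) there are $0,0,-1/u_*$.

Take a local $C^4$ center manifold [6]. It is locally invariant, tangent to the generalized kernel, and contains all nearby equilibria. So it has the form

$$z=d\,\big(\pi_1\pi_2/u_*+O(|y|+|d|)\big).$$

By (11), its orbits are graphs $d(y)$ with

$$\partial_yd=-\frac{\Lambda e_1}{k_1}=-\frac{(\gamma+1)y}{\pi_1\pi_2\Delta}+O(y^2+|d|).$$

On $|y|\le2\alpha$, the solution with $d(\alpha)=0$ satisfies

$$d=\frac{(\gamma+1)(\alpha^2-y^2)}{2\pi_1\pi_2\Delta}+O(\alpha^3),\qquad z=\frac{(\gamma+1)(\alpha^2-y^2)}{2u_*\Delta}+O(\alpha^3).$$

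The function $d$ is positive for $|y|\le\alpha/2$ and strictly monotone on either side of this interval. Its other zero is at $y=-\alpha+O(\alpha^2)$. The arc between the zeros lies in $\Omega$ and leaves $E(u_-)$ exponentially. So it is the standard profile, and it is smooth and regular.

Along the arc, $\partial_yd$ and $\partial_yz$ are $O(\alpha)$, so $\partial_y(p_1-p_2)=-\Delta/u_*+O(\alpha)$. Integrating (3) and then integrating by parts gives

$$W_+-W_-=(\gamma+1)\int_{\mathbb R}z\,(p_1-p_2)'\,d\xi=\frac{2(\gamma+1)^2}{3u_*^2}\alpha^3+O(\alpha^4).$$

Since $v_--v_+=2\alpha+O(\alpha^2)$ and $M-1=(\gamma+1)\alpha/u_*+O(\alpha^2)$,

$$\Gamma=-\tfrac13(M-1)^2+O\big((M-1)^3\big).\tag{15}$$

The leading coefficient depends on neither the pressure exponent nor the lane preference.

### 5.2 Scenario 2: light traffic meeting a queue

Let $M\to\infty$. We are in Case A, with $u_-\to\infty$, $\hat u\to0$ and $\hat u^\gamma u_-\to\pi_1^\gamma$. For $0<\xi<\xi_*$, lane 2 is supersonic, so $u_2\ge\kappa$. Hence, uniformly,

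$$S(u_1,u_2)=u_1^\gamma u_2\,(1+o(1)).$$

Combining this with (12), $u_1\le\hat u$ and $u_2\le u_-$ gives $u_1\ge\kappa\hat u$ and $u_2\ge\kappa u_-$. Thus $d$ stays away from zero, and lane 2 has a subshock. Also $e_1\ge\kappa u_-$, so

$$\frac{u_1'}{u_2'}=\frac{\pi_1\rho_2^2}{\pi_2\rho_1^2}\,\frac{e_2}{e_1}\le B\Big(\frac{\hat u}{u_-}\Big)^2.$$

It follows that $\hat u-u_+\le B\hat u^2/u_-$. Therefore $S(u_-,u_+)\to\pi_1^\gamma$, and

$$\Gamma\to\Gamma_\infty:=\pi_2\Big[1-\Big(\frac{\pi_2}{\pi_1}\Big)^\gamma\Big]>0.\tag{16}$$

For large $M$ the profile is regular. Indeed, $R\to\infty$ in (13), and behind the second subshock both lanes stay subsonic because $u_+\to0$ and $m_i\ge\pi_2$.

Choosing $s=-u_+$ makes the downstream traffic a standing queue, and then $W_+/W_-\to1-\Gamma_\infty$. The largest flow available to drivers with marker $W$ is $\max_\rho\rho(W-K\rho^\gamma)$, which is proportional to $W^{1+1/\gamma}$. The simulations in [19] use $\gamma=0.8$ and $T_1/T_2=2$. For these values, in the strong shock limit, drivers joining the queue lose about 14% of their marker and 29% of this capacity.

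### 5.3 Scenario 3: slight lane preference

Fix $M>1$ and let $\delta=\pi_1-\pi_2\downarrow0$. Then $K=2^{-\gamma}(1+O(\delta^2))$, and Case A applies for small $\delta$. We have $u_-=U+O(\delta^2)$ and $\hat u=U/r+O(\delta)$, where $U^{\gamma+1}=\gamma M2^{-\gamma}$. Here $r>1$ is the density ratio of the one-lane shock, determined by

$$M=\frac{r(r^\gamma-1)}{\gamma(r-1)}.$$

The limiting state after the first subshock has $e_1,e_2>0$, so the equations are smooth near it. At $\xi=0+$ we have $S=m_1^\gamma$, and hence

$$R=r+O(\delta),\qquad -u_1'\,\partial_1\ln S=\frac{k_1}{u_1}=\frac1{2U}+O(\delta).$$

The function $\ln(m_2^\gamma/S)$ starts at $-2\gamma\delta+O(\delta^3)$. Evaluating (13) at the limiting state shows that, for $\xi=O(\delta)$, its derivative is $[(\gamma+1)(r-1)+2]/(2U)+O(\delta)$. Therefore

$$\xi_*=\frac{4\gamma U\delta}{(\gamma+1)(r-1)+2}+O(\delta^2),\qquad \ln\frac{S(u_-,u_+)}K=\gamma\delta-\frac{\xi_*}{2U}+O(\delta^2).$$

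By (14),

$$\Gamma=\frac{\gamma(\gamma+1)(r-1)}{(\gamma+1)(r-1)+2}\,\delta+O(\delta^2).\tag{17}$$

The crossing of $G=0$ is transversal, and each lane stays within $O(\delta)$ of the two nonsonic states of the one-lane shock. So the profile is regular. We collect the three scenarios.

**Theorem 5.** *Let $\pi_1>\pi_2$ and $\gamma>0$. Every standard profile satisfies $\Gamma<\Gamma_\infty$. For fixed $\pi_1$, expansion (15) holds as $M\downarrow1$ and limit (16) holds as $M\to\infty$. For fixed $M>1$, expansion (17) holds as $\pi_1-\pi_2\downarrow0$. Sufficiently near each of these three limits, the profile is regular and $\Gamma\ne0$.*

**Proof.** Only the bound remains. In Case A, $u_+<\hat u$. In Case B, $u_+<u_-$ and $S(u_-,u_-)\le\pi_1^\gamma$. In both cases $S(u_-,u_+)<\pi_1^\gamma$, so (14) gives $\Gamma<1-K/\pi_1^\gamma=\Gamma_\infty$. ∎

## 6 Failure of the One-lane Description

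This section shows that neither the relaxation terms nor another choice of conserved variables repairs the one-lane shock condition.

### 6.1 Restoring the relaxation terms

The relaxation terms perturb (7), (8) smoothly by $O(\varepsilon)$ away from sonic states. We use Fenichel's theorem [8] in the following form. Suppose that the transverse eigenvalues along a compact arc of equilibria have nonzero real parts. For small $\varepsilon$, the arc persists as a locally invariant slow curve, $O(\varepsilon)$-close in $C^1$, and so do its local stable and unstable manifolds. These manifolds are foliated by fibres that depend continuously on $\varepsilon$. An orbit in a stable fibre approaches the orbit of its base point exponentially in forward time, as long as the latter remains on the slow curve. The same holds for unstable fibres in backward time.

**Theorem 6.** *Fix a regular standard profile, with any flux $m>0$ and speed $s$, and fix $T_1^e,T_2^e>0$. There is $\ell>0$ such that, for small $\varepsilon$, the full system (1), (2) has travelling solutions on $|x-st|<\ell$ with only admissible jumps. They are uniformly bounded and converge, for $x\ne st$, to $(\pi_i\rho,v)$. The limit conserves vehicles, is a smooth solution of (4) on each side of $x=st$, and satisfies*

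$$\partial_t(\rho W)+\partial_x(\rho vW)=\rho F-m\,\Gamma\,(v_--v_+)\,\delta_0(x-st),$$

*where $\delta_0$ is the Dirac mass. In the three scenarios of Theorem 5, it is not a weak solution of the one-lane ARZ model.*

**Proof.** The transverse eigenvalues at $E(u_\pm)$ are $\Lambda$ and $-1/u_\pm$. They are nonzero by regularity and (11), so there are slow curves near both end states. On these curves $z'=O(\varepsilon^2)$. By (3), the flow in $X=\varepsilon\xi$ converges to $m\,\partial_XW=\rho F$, the travelling wave equation of (4).

In Case A, take an orbit on the upstream slow curve whose value at $\xi=0$ tends to $E(u_-)$, and apply the lane 1 jump there. In Case B, take a point on an unstable fibre that converges to a point of the standard profile. Its base point tends to $E(u_-)$. In either case, the forward orbit converges to the unperturbed one on bounded intervals.

If $\xi_*=\infty$, then $\Lambda<0$ at $E(u_+)$. The stable manifold of the downstream slow curve is a full neighborhood, and the orbit enters it.

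If $\xi_*<\infty$, both lanes are subsonic downstream and $\Lambda>0$. The unperturbed stable manifold is the plane $d=0$. Flowing the perturbed one backward over a bounded interval gives a surface $d=h_\varepsilon(u_1,z)$ near the state at $\xi_*+$, with $h_\varepsilon\to0$ uniformly. Now apply the lane 2 jump at a variable point $\xi$ near $\xi_*$. For $\varepsilon=0$, the resulting value of $d$ has the sign of $G(\xi)$, which changes at $\xi_*$. The intermediate value theorem gives jump points $\xi_\varepsilon\to\xi_*$ at which the orbit lands on the surface.

In both cases the downstream base point tends to $E(u_+)$. Choose $\ell$ so small that the slow orbits stay near $E(u_\pm)$ for $|X|\le\ell$. This proves convergence, and the one-sided traces of the limit are the end states of the profile. The mass flux through $x=st$ is $m$ on both sides, while the flux of $\rho W$ jumps by $m(W_+-W_-)$. ∎

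### 6.2 Absence of a conservation form

With $F=0$, smooth solutions of (4) obey infinitely many conservation laws. One might hope to replace (5) by another of them.

**Theorem 7.** *Let $\pi_1>\pi_2$ and $\gamma>0$. Let $\eta,\Psi$ be smooth on $\{\rho>0,\ v>0\}$, with $\partial_t\eta+\partial_x\Psi=0$ for all smooth solutions of (4) with $F=0$. Suppose that $s[\eta]=[\Psi]$ across every standard profile, of any flux and speed, with end states in this region. Then $\eta$ is an affine function of $\rho$.*

**Proof.** Brackets denote downstream minus upstream values. Put $\tau=1/\rho$. Regard $H=\eta/\rho$ as a function of $(\tau,W)$, and $J=\Psi-v\eta$ as a function of $(v,W)$. Conservation for smooth solutions reads

$$(H_\tau+J_v)\,\partial_xv+J_W\,\partial_xW=0.$$

So $J=J(v)$ and $H_\tau=-J'(v)$. Since $[v]=m[\tau]$, the jump condition is

$$[H]+[\tau]\,[J]/[v]=0.\tag{18}$$

Fix any upstream state, let $M\downarrow1$, and put $h=[\tau]/\tau_-$. Scenario 1 gives $h=-2(M-1)/(\gamma+1)+O((M-1)^2)$ and $[v]=Ch+O(h^2)$. By (15),

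$$[W]=-\frac{(\gamma+1)^2C}{12}h^3+O(h^4).$$

Let $v^0(\tau)=W_--K\tau^{-\gamma}$, and let $v^1(\tau)$ be the affine function through $(\tau_\pm,v_\pm)$. Then (18) becomes

$$H_W[W]+\int_{\tau_-}^{\tau_+}\big(J'(v^1)-J'(v^0)\big)\,d\tau=O(h^4).$$

We have $v^0_{\tau\tau}=-(\gamma+1)C/\tau^2$. By the error formula for the trapezoidal rule, the integral equals $-(\gamma+1)C\tau J''h^3/12+O(h^4)$. Comparing cubic terms gives, at every state,

$$(\gamma+1)H_W+\tau J''(v)=0.$$

Differentiate in $\tau$ at fixed $W$, using $H_{\tau W}=-J''$ and $v_\tau=C/\tau$. The result is $\gamma J''(v)=C(\rho)J'''(v)$. Since $\rho$ and $v$ are independent, $J''=0$. Then $H_W=0$ and $H_\tau$ is constant, so $\eta=\rho H$ is affine in $\rho$. ∎

## 7 Conclusion

Fast lane-changing reduces the two-lane ARZ model to the one-lane model for smooth ring-road traffic that starts in lane equilibrium. When drivers prefer one lane, the reduction fails at shocks. The denser lane brakes first, and the vehicles exchanged inside the wave alter the marker however thin the wave is. The number of vehicles is the only smooth conserved quantity of the one-lane model that survives. One-lane designs for shocks in this model should therefore use the jump relation (14) in place of continuity of $W$.

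We have not proved dynamical stability of the profiles, uniqueness for $\gamma>1$, or convergence for general discontinuous data. The sign of $\Gamma$ outside the three scenarios also remains to be determined.

## References

[1] G. Amir, C. Bahadoran, O. Busani, E. Saada. Hydrodynamics and relaxation limit for multilane exclusion process and related hyperbolic systems. arXiv:2501.19355.

[2] A. Aw, M. Rascle. Resurrection of "second order" models of traffic flow. *SIAM J. Appl. Math.* 60, 2000.

[3] C. Berthon, F. Coquel, P. G. LeFloch. Why many theories of shock waves are necessary: kinetic relations for nonconservative systems. arXiv:1006.1102.

[4] R. Borsche, A. Klar, M. Zanella. Kinetic-controlled hydrodynamics for multilane traffic models. arXiv:2012.11453.

[5] M. Cao, M. Diagne, P. Shang, L. Yu. Exponential stabilization of moving shockwave in ARZ traffic model via boundary control: explicit gains and arbitrary decay rate. arXiv:2604.01382.

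[6] C. Chicone. *Ordinary Differential Equations with Applications*, 2nd ed. Springer, 2006.

[7] S. A. Falle, R. J. Williams. Shock structures described by hyperbolic balance laws. *SIAM J. Appl. Math.* 79, 2019.

[8] N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31, 1979.

[9] M. Herty, A. Klar. Modeling, simulation, and optimization of traffic flow networks. *SIAM J. Sci. Comput.* 25, 2003.

[10] H. Holden, N. H. Risebro. Models for dense multilane vehicular traffic. arXiv:1812.01361.

[11] A. K. Kapila, R. Menikoff, J. B. Bdzil, S. F. Son, D. S. Stewart. Two-phase modeling of deflagration-to-detonation transition in granular materials: reduced equations. *Phys. Fluids* 13, 2001.

[12] A. Klar, R. Wegener. A hierarchy of models for multilane vehicular traffic I: modeling. *SIAM J. Appl. Math.* 59, 1998.

[13] J. A. Laval, C. F. Daganzo. Lane-changing in traffic streams. *Transportation Research B* 40, 2006.

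[14] A. Majda. *Compressible Fluid Flow and Systems of Conservation Laws in Several Space Variables.* Springer, 1984.

[15] G. Métivier, B. Texier, K. Zumbrun. Existence of quasilinear relaxation shock profiles. arXiv:0908.4048.

[16] M. Piu, G. Visconti, G. Puppo. Second-order multilane traffic flow models: from the microscopic to the macroscopic scale. arXiv:2509.06083.

[17] W.-A. Yong. Singular perturbations of first-order hyperbolic systems with stiff source terms. *J. Differential Equations* 155, 1999.

[18] W.-A. Yong, K. Zumbrun. Existence of relaxation shock profiles for hyperbolic conservation laws. *SIAM J. Appl. Math.* 60, 2000.

[19] H. Yu, M. Krstic. Output feedback control of two-lane traffic congestion. arXiv:1905.01571.

[20] H. M. Zhang. A non-equilibrium traffic model devoid of gas-like behavior. *Transportation Research B* 36, 2002.
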